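\documentclass{amsart}

\usepackage{amssymb}
\usepackage{amsmath}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\R{{\mathbb R}}
\def\V{{\mathcal V}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\hs}{{\mathrm{HS}}}
\newcommand{\op}{{\mathrm{op}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title[Chaos based on balanced sampling]{Gaussian comparison for chaos based on balanced sampling without replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study samples drawn without replacement that have to balance an arbitrary number of covariates. We construct a sampling scheme, with fixed size and prescribed inclusion probabilities, under which every chaos, of any order and with vector coefficients, is dominated in convex order by a Gaussian chaos from which the covariates have been regressed out. The constants are absolute. In particular, the random signs of Banaszczyk's vector balancing theorem can be chosen to satisfy the Hanson--Wright inequality and its analogues of all orders.
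\end{abstract}

\maketitle

\section{Introduction}

When $n$ observations are split at random into two groups of equal size, kernel two-sample statistics become chaos of order 2 in the signs $\varepsilon_i$ that record the split. Exponential inequalities for these chaos are the tool needed to bound critical values and separation rates \cite{FLLR}. The difficulty is the balance constraint $\sum_i\varepsilon_i=0$. Hodara and Reynaud-Bouret \cite{HRB} approached it through a coupling with independent signs. Their bound is larger than the one for Rademacher chaos, and they asked whether their coupling is responsible for the loss. For uniform sampling, other methods give bounds of the right order: see \cite{Ad,KBW} for order 2 and \cite{SS} for higher orders, and see \cite{ZXDH} for double-indexed permutation statistics.

Group size is only one of the quantities that one wants to balance. In surveys \cite{DT} and in randomized experiments \cite{HSSZ}, each unit carries a vector of covariates $v_i$, and the imbalance $W=\sum_i\varepsilon_iv_i$ should be small too. For \emph{linear} statistics this is well understood. If $|v_i|\leq1$, the signs can be drawn so that $W$ is subgaussian with an absolute constant, whatever the number of units and of covariates. This is a form of Banaszczyk's theorem \cite{Ban}. It is achieved by the Gram--Schmidt walk \cite{BDGL,HSSZ} and, as Guo, Spielman and Zhang \cite{GSZ} have recently shown, by an Ising model. Vector balancing in convex order is studied in \cite{Er}. Subgaussianity, however, does not give the right fluctuations for a chaos. It controls a quadratic form through its nuclear norm, whereas separation rates require the Hilbert--Schmidt norm. The gap is real, since the Gram--Schmidt walk can miss the Hanson--Wright bound by a factor of order $\sqrt n$ (Section \ref{sec:gsw}).

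We prove that arbitrary covariates can be balanced with no loss for chaos, and that chaos of every order gain from the balance in the same way as linear statistics. The result compares each polynomial of the sample with a Gaussian chaos in convex order, in the spirit of Hoeffding's comparison for sums \cite{Hoe}. It contains uniform sampling as a special case and gives a separation bound for randomization tests. As far as we know, the existence of such a scheme was unknown even for real chaos of order 2. We also answer the question of \cite{HRB}: for the signs produced by their coupling, the loss cannot be removed (Section \ref{sec:stop}).

The proof starts from the argument of \cite{GSZ}, which bounds a covariance uniformly over all external fields and which we adapt to samples of fixed size. Such a bound alone does not control chaos. The key step is to weaken the interaction between the units by a Gaussian factor, so that the sample becomes strongly log-concave once independent Gaussian noise is added. This is the Hubbard--Stratonovich transformation, which was used in \cite{BB} to analyse a given spin system and is used here to choose the scheme. We conclude with Caffarelli's contraction theorem \cite{Caf} and the Maurey--Pisier argument \cite{Pis}, iterated in the manner of \cite{AW}.

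\section{Notation and main result}

Let $p_1,\dots,p_n\in(0,1)$ have an integer sum $k$. Let $K$ be a symmetric positive definite $n\times n$ matrix with $K_{ii}=1$, so that $|K_{ij}|<1$ for $i\neq j$. Draw a subset $S$ of $\{1,\dots,n\}$ of size exactly $k$ according to
\begin{equation}\label{design}
\P(S=s)\ \propto\ \prod_{i\in s}\lambda_i\prod_{\substack{i,j\in s\\ i<j}}(1-K_{ij})\,e^{K_{ij}/2},
\end{equation}
where the weights $\lambda_i>0$ are chosen so that $\P(i\in S)=p_i$ for all $i$. Such weights always exist (Section \ref{sec:coupling}). For $K=I$ and $p_i=k/n$, this is uniform sampling without replacement.

Let $\xi\in\{0,1\}^n$ be the indicator vector of $S$. When all $p_i$ equal $1/2$, we put $\varepsilon_i=2\xi_i-1$. The chaos of \cite{HRB} is then
\begin{equation}\label{chaos}
Z=\sum_{i\neq j}\varepsilon_i\varepsilon_ja_{ij},
\end{equation}
where we may assume that $a_{ij}=a_{ji}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\hs$ and $\|\cdot\|_\op$ for the Hilbert--Schmidt and operator norms, and $\preceq$ for the usual order on symmetric matrices.

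\subsection{Randomization point of view}\label{sec:test}

The matrix $K$ describes what has to be balanced. Given covariates $v_1,\dots,v_n$ in the unit ball of $\R^d$, let $V$ be the matrix with columns $v_i$ and take
\begin{equation}\label{covariates}
K_{ij}=\tfrac12\langle v_i,v_j\rangle\quad(i\neq j),\qquad\text{so that}\qquad K\succeq\tfrac12(I+V^\top V).
\end{equation}
Only inner products are used, so the $v_i$ may also be features in a reproducing kernel Hilbert space.

Suppose that $p_i=1/2$, that unit $i$ receives treatment $\varepsilon_i$, and that we observe $X_i=\mu_i+\varepsilon_i\tau_i$. Here $\mu_i\pm\tau_i$ are the two potential responses of the unit, which are fixed vectors of a Euclidean space. To test the hypothesis that all the $\tau_i$ vanish, put
$$U(e)=\Big|\sum_ie_iX_i\Big|^2,\qquad e\in\{-1,1\}^n.$$
The randomization test rejects when $U(\varepsilon)$ exceeds the $(1-\alpha)$-quantile of $U(\varepsilon')$ given $\varepsilon$, where $\varepsilon'$ is an independent copy of $\varepsilon$. Its level is at most $\alpha$. Up to an additive constant, its critical value is a quantile of \eqref{chaos} with $a_{ij}=\langle X_i,X_j\rangle$.

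\subsection{Gaussian chaos}

Put $\langle x,y\rangle_K=x^\top Ky$, and let $H$ be the hyperplane $\{x\in\R^n:\sum_ix_i=0\}$ equipped with this inner product. Let $G,G_1,G_2,\dots$ be independent standard Gaussian vectors of $H$, independent of $S$. Their law is $N(0,K^{-1})$ conditioned on $H$, so their covariance matrix $C=\E GG^\top$ satisfies $C\preceq K^{-1}$. In the case \eqref{covariates}, this gives for all $\theta\in\R^n$
\begin{equation}\label{ridge}
\theta^\top C\theta\ \leq\ 2\min_{b_0\in\R,\ b\in\R^d}\Big\{\sum_i\big(\theta_i-b_0-\langle b,v_i\rangle\big)^2+|b|^2\Big\}.
\end{equation}
Thus $G$ only sees what remains after a ridge regression on the covariates. In particular,
\begin{equation}\label{Cbounds}
C\preceq2I\qquad\text{and}\qquad VCV^\top\preceq2I.
\end{equation}

Our reference variables are the decoupled chaos $T[G_1,\dots,G_m]$, where $T$ is $m$-linear on $H$. For real $T$ their moments are known. If $\mathcal J=\{J_1,\dots,J_l\}$ is a partition of $\{1,\dots,m\}$, let $\|T\|_{\mathcal J}$ be the norm of $T$ as an $l$-linear form on the Hilbert spaces $H^{\otimes J_1},\dots,H^{\otimes J_l}$. Lata{\l}a \cite{Lat} proved that for $q\geq2$, up to constants depending only on $m$,
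\begin{equation}\label{latala}
\|T[G_1,\dots,G_m]\|_{L^q}\asymp\sum_{\mathcal J}q^{|\mathcal J|/2}\|T\|_{\mathcal J}.
\end{equation}

For integrable random vectors in a finite-dimensional real vector space $E$, we write $X\cx X'$ if $\E\Phi(X)\leq\E\Phi(X')$ for every convex $\Phi:E\to\R$.

\subsection{Main result}

\begin{theo}\label{main}
Let $\xi$ be drawn according to \eqref{design}. Let $P:\R^n\to E$ be a polynomial map of degree $r$, and let $T_m=\E\,D^mP(\xi)$ be the mean of its $m$-th derivative. Then
$$P(\xi)-\E P(\xi)\ \cx\ \sum_{m=1}^r\pi^m\,T_m[G_1,\dots,G_m].$$
\end{theo}

Here $\pi=3.14\dots$, and the scheme does not depend on $P$. Since $E$ and $\Phi$ are arbitrary, the theorem covers matrix-valued chaos and suprema of chaos. For real chaos it gives the following inequalities.

\begin{corollary}\label{hw}
If $P$ is real, then for all $q\geq2$, with $c_r$ depending only on $r$,
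$$\|P(\xi)-\E P(\xi)\|_{L^q}\leq c_r\sum_{m=1}^r\sum_{\mathcal J}q^{|\mathcal J|/2}\|T_m\|_{\mathcal J}.$$
Suppose that $p_i=1/2$ for all $i$. Let $A$ be any symmetric matrix with off-diagonal entries $a_{ij}$, and let $\hat A=C^{1/2}AC^{1/2}$. Then for all $x>0$,
\begin{equation}\label{eq:hw}
\P\Big(Z-\E Z>8\pi^2\big(\sqrt{2x}\,\|\hat A\|_\hs+x\,\|\hat A\|_\op\big)\Big)\leq e^{-x}.
\end{equation}
\end{corollary}

Put $\sigma^2=\sum_{i\neq j}a_{ij}^2$. For $K=I$ we have $C\preceq I$ and $|\E Z|\leq\sigma\sqrt{n/(n-1)}$, so \eqref{eq:hw} contains the bound of order $\sigma x$ sought in \cite{HRB}. By \eqref{Cbounds}, a bound of this order still holds for $Z-\E Z$ when any covariates are balanced.

The inequality can be much stronger than that. Take unit vectors with $VV^\top=(n/d)I$ and $d\leq n/2$, and take $A=V^\top V$, so that $Z=|V\varepsilon|^2-n$. A bound of Rademacher type gives fluctuations of order $\sigma\asymp n/\sqrt d$. Subgaussianity of $V\varepsilon$ gives order $d$. Inequality \eqref{eq:hw} gives order $\sqrt d$, as for a chi-square variable.

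In terms of the imbalance alone, the theorem reads as follows.

\begin{corollary}\label{balancing}
Let $v_1,\dots,v_n$ lie in the unit ball of $\R^d$. There are centred random signs such that $W=\sum_i\varepsilon_iv_i$ satisfies, for every polynomial map $P:\R^d\to E$,
$$P(W)-\E P(W)\ \cx\ \sum_{m\geq1}9^m\big(\E D^mP(W)\big)[g_1,\dots,g_m],$$
where the $g_j$ are independent standard Gaussian vectors of $\R^d$. In particular,
$$W\cx9g_1\qquad\text{and}\qquad WW^\top-\E WW^\top\cx81\,(g_1g_2^\top+g_2g_1^\top).$$
\end{corollary}

The statement of degree 1 gives the subgaussian form of Banaszczyk's theorem. The statement of degree 2 gives the Hanson--Wright inequality for $W$, with constants independent of $n$ and $d$.

We finally return to the test of Section \ref{sec:test}. Let $M$ be the matrix with columns $\mu_i$, and let $\Gamma=MCM^\top$. By \eqref{ridge}, $\Gamma$ is controlled by the ridge loss of the responses on the covariates.

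\begin{corollary}\label{power}
There is an absolute constant $c$ with the following property. Let $K$ be given by \eqref{covariates}, let $\alpha,\beta\in(0,1)$ and put $x=\log(3/(\alpha\beta))$. The randomization test rejects with probability at least $1-\beta$ whenever
$$\Big|\sum_i\tau_i\Big|^2>c\Big(\sqrt x\,\|\Gamma\|_\hs+x\,\|\Gamma\|_\op+x\sum_i|\tau_i|^2\Big).$$
\end{corollary}

When all the $\tau_i$ are equal and $n\geq2cx$, the last term can be dropped at the price of a factor 2. Subgaussianity alone would put $\tr\Gamma$ in place of $\sqrt x\,\|\Gamma\|_\hs$.

These results have some limits. The moments of $\xi$ that enter $\E P(\xi)$ and the $T_m$ are not given in closed form. The Gaussian vector $G$ does not shrink when the $p_i$ are small. The scheme needs all covariates in advance, and we do not know whether Corollary \ref{balancing} has an online version.

\section{Proof}

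\subsection{Coupling}\label{sec:coupling}

We first check that the weights in \eqref{design} exist. Let $w(s)>0$ be the second product in \eqref{design}, and consider on $H$ the function
$$h\mapsto\log\sum_{|s|=k}w(s)\,e^{\langle h,1_s-p\rangle}.$$
The convex hull of the vectors $1_s$ is $\{x\in[0,1]^n:\sum_ix_i=k\}$, and $p$ lies in its relative interior. Hence the function tends to infinity with $|h|$ and has a minimizer $h$. With $\lambda_i=e^{h_i}$, the vanishing of the gradient says that $\E\xi=p$.

The coupling of \cite{HRB} modifies independent signs until they meet the constraint. We go in the opposite direction, and add independent noise to the constrained sample:
$$Y=\xi-p+\sqrt2\,G\ \in H.$$

\begin{proposition}\label{logconcave}
The vector $Y$ has a smooth density $e^{-\varphi}$ on $H$, and for all $y,h\in H$,
$$\tfrac14|h|_K^2\ \leq\ D^2\varphi(y)[h,h]\ \leq\ \tfrac12|h|_K^2.$$
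\end{proposition}

The proof uses the scheme \eqref{design} without its exponential factor. For arbitrary weights $\ell\in(0,\infty)^n$, define a probability on the subsets of size $k$ by
$$\Q_\ell(S=s)\ \propto\ \prod_{i\in s}\ell_i\prod_{\substack{i,j\in s\\ i<j}}(1-K_{ij}).$$

\begin{lemma}\label{variance}
For all $\ell\in(0,\infty)^n$ and $h\in\R^n$, we have $\Var_{\Q_\ell}\langle h,\xi\rangle_K\leq|h|_K^2$.
\end{lemma}

This is a fixed-size counterpart of \cite[Lemma 7]{GSZ}, and we prove it by their method. A variance bound under all exponential tilts does not in itself imply the Hanson--Wright inequality. For example, all tilts of the mixture $\frac12\delta_0+\frac12N(0,I_d)$ have covariance at most $2I$, while the squared norm fluctuates at scale $d$ under this mixture. This is why we put the factor $e^{K_{ij}/2}$ in \eqref{design}.

\subsection{Proof of Lemma \ref{variance}}

Let $(z_a)_{a\in\Omega}$ be a finite family in the closed unit ball of a Euclidean space, and let $B_{ab}=1-\langle z_a,z_b\rangle$. For $m\geq2$, define a symmetric $m$-linear form on $\R^\Omega$ by
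$$\V_m(f_1,\dots,f_m)=\sum_{a_1,\dots,a_m\in\Omega}\ \prod_{i=1}^mf_i(a_i)\prod_{i<j}B_{a_ia_j}.$$
We claim that for every $f$ and all nonnegative $g,f_3,\dots,f_m$,
\begin{equation}\label{AF}
\V_m(f,g,f_3,\dots,f_m)^2\ \geq\ \V_m(f,f,f_3,\dots,f_m)\,\V_m(g,g,f_3,\dots,f_m).
\end{equation}
This inequality of Alexandrov--Fenchel type belongs to the theory of Lorentzian polynomials \cite{BH,LOS}. For completeness we prove it, following the Bochner method of \cite{SvH}.

By continuity, we may assume that $|z_a|<1$ for all $a$, so that $B_{ab}>0$, and that $g,f_3,\dots,f_m$ are positive. It is enough to show that the bilinear form
$$q=\V_m(\cdot,\cdot,f_3,\dots,f_m)$$
has at most one positive eigenvalue. Indeed $q(g,g)>0$, so if \eqref{AF} failed, $q$ would be positive definite on the plane spanned by $f$ and $g$.

We use induction on $m$. For $m=2$ the assertion follows from
$$q(f,f)=\Big(\sum_af(a)\Big)^2-\Big|\sum_af(a)z_a\Big|^2.$$
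Let $m\geq3$. Write $B_af$ for the function $b\mapsto B_{ab}f(b)$, and put
$$q_a(f,f')=\V_{m-1}(B_af,B_af',B_af_4,\dots,B_af_m).$$
By the symmetry of $\V_m$,
\begin{equation}\label{expand}
q(f,f')=\sum_af'(a)\,q_a(f,f_3)=\sum_af_3(a)\,q_a(f,f').
\end{equation}
Set
$$\rho(a)=\frac{q_a(f_3,f_3)}{f_3(a)}>0,\qquad(Lf)(a)=\frac{q_a(f,f_3)}{\rho(a)}.$$
The first identity in \eqref{expand} gives $q(f,f')=\langle Lf,f'\rangle_\rho$, so $L$ is self-adjoint on $L^2(\rho)$. The induction hypothesis and the second identity give
$$\langle Lf,Lf\rangle_\rho=\sum_af_3(a)\frac{q_a(f,f_3)^2}{q_a(f_3,f_3)}\geq\sum_af_3(a)\,q_a(f,f)=\langle Lf,f\rangle_\rho.$$
Hence every eigenvalue $\vartheta$ of $L$ satisfies $\vartheta^2\geq\vartheta$. Moreover $L$ has positive entries and $Lf_3=f_3$. By the Perron--Frobenius theorem, $1$ is its largest eigenvalue and is simple. All other eigenvalues are therefore nonpositive, which proves \eqref{AF}.

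We now apply \eqref{AF} in the space $(\R^n,\langle\cdot,\cdot\rangle_K)$, in which the vectors $e_i$ of the canonical basis have norm 1. Take $\Omega=\{1,\dots,n\}\cup\{0,*\}$ and
$$z_i=e_i,\qquad z_0=0,\qquad z_*=th,$$
with $t>0$ small. Take $m=k+2$, $f=1_{\{*\}}$ and $g=1_{\{0\}}$, and let $f_3,\dots,f_m$ all equal $\ell$, extended by zero at $0$ and $*$. Since $B_{ii}=0$, the terms in which an index of $\{1,\dots,n\}$ is repeated vanish. Thus $\V_m(g,g,\ell,\dots,\ell)$ is $k!$ times the normalizing constant of $\Q_\ell$. Dividing \eqref{AF} by its square gives
$$(\E_{\Q_\ell}\psi_t)^2\geq(1-t^2|h|_K^2)\,\E_{\Q_\ell}\psi_t^2,\qquad\text{where}\quad\psi_t=\prod_{i\in S}\big(1-t\langle h,e_i\rangle_K\big).$$
In other words, $\Var_{\Q_\ell}\psi_t\leq t^2|h|_K^2\,\E_{\Q_\ell}\psi_t^2$. Since $\psi_t=1-t\langle h,\xi\rangle_K+O(t^2)$, the lemma follows on dividing by $t^2$ and letting $t\to0$. \qed

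\subsection{Proof of Proposition \ref{logconcave}}

For $|s|=k$, put $x_s=1_s-p\in H$. Then
$$|x_s|_K^2=k+p^\top Kp+2\sum_{\substack{i,j\in s\\ i<j}}K_{ij}-2\sum_{i\in s}(Kp)_i.$$
Multiplication by $e^{-|x_s|_K^2/4}$ therefore cancels the exponential factor in \eqref{design}:
$$\P(S=s)\,e^{-|x_s|_K^2/4}\ \propto\ \Q_\ell(S=s),\qquad\text{with }\ \ell_i=\lambda_ie^{(Kp)_i/2}.$$
The density of $Y$ at $y$ is proportional to $\sum_s\P(S=s)e^{-|y-x_s|_K^2/4}$. Hence, up to an additive constant,
$$\varphi(y)=\tfrac14|y|_K^2-\log\sum_s\Q_\ell(S=s)\,e^{\langle y,x_s\rangle_K/2}.$$
The probability proportional to the terms of the last sum is $\Q_{\ell(y)}$, where $\ell_i(y)=\ell_ie^{(Ky)_i/2}$. Differentiating twice, we get
$$D^2\varphi(y)[h,h]=\tfrac12|h|_K^2-\tfrac14\Var_{\Q_{\ell(y)}}\langle h,\xi\rangle_K.$$
By Lemma \ref{variance}, the variance lies between $0$ and $|h|_K^2$. \qed

\section{Proof of Theorem \ref{main} and of its corollaries}

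\subsection{Proof of Theorem \ref{main}}

We first show that for every polynomial map $F:H\to E$,
\begin{equation}\label{step}
F(Y)\ \cx\ \E F(Y)+\pi\,DF(Y)[G_1].
\end{equation}
Caffarelli's theorem \cite{Caf} states that a probability density $e^{-\varphi}$ on a Euclidean space with $D^2\varphi\succeq b^{-2}I$ is the image of the standard Gaussian measure by a $b$-Lipschitz map. By Proposition \ref{logconcave}, $Y$ has the law of $\Psi(N)$, where $N$ is a standard Gaussian vector of $H$ and $\Psi:H\to H$ is $2$-Lipschitz.

Let $f=F\circ\Psi$ and let $N'$ be an independent copy of $N$. As in \cite{Pis}, put $N_t=N\sin t+N'\cos t$, and let $\dot N_t$ be its derivative in $t$. For each $t$, the pair $(N_t,\dot N_t)$ has the law of $(N,N')$. The map $f$ is locally Lipschitz, hence differentiable almost everywhere. By Fubini's theorem we have almost surely
$$f(N)-f(N')=\int_0^{\pi/2}Df(N_t)[\dot N_t]\,dt.$$
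Jensen's inequality, first in $N'$ and then in $t$, gives
$$f(N)-\E f(N)\ \cx\ f(N)-f(N')\ \cx\ \frac\pi2\,DF(\Psi(N))\big[D\Psi(N)N'\big].$$
Given $N$, the vector $D\Psi(N)N'$ is centred Gaussian, with covariance at most that of $2N'$. It can be brought to the law of $2N'$ by adding a conditionally independent centred Gaussian vector. One more use of Jensen's inequality proves \eqref{step}.

Next we remove the noise. On polynomial maps of degree at most $r$ on $H$, the operator $F\mapsto\E F(\cdot+\sqrt2G)$ is the identity plus an operator that lowers the degree. It is therefore invertible, and there is a polynomial map $F$ of degree at most $r$ such that
$$\E F(x+\sqrt2G)=P(p+x)\qquad\text{for all }x\in H.$$
It follows that $P(\xi)=\E[F(Y)\mid\xi]$, so $P(\xi)\cx F(Y)$. Differentiating the same identity $m$ times in $x$ shows that $\E D^mF(Y)=T_m$ on $H^m$.

For $m\geq0$, with $T_0=\E P(\xi)$, put
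$$R_m=\sum_{j<m}\pi^j\,T_j[G_1,\dots,G_j]+\pi^mD^mF(Y)[G_1,\dots,G_m].$$
Given $G_1,\dots,G_m$, this is a polynomial map of $Y$. Applying \eqref{step} conditionally, with $G_{m+1}$ in place of $G_1$, gives $R_m\cx R_{m+1}$. Finally $R_0=F(Y)$ and $D^{r+1}F=0$, so
$$P(\xi)\ \cx\ R_0\ \cx\ R_{r+1}=\E P(\xi)+\sum_{m=1}^r\pi^m\,T_m[G_1,\dots,G_m].$$
This proves the theorem. \qed

\subsection{Proof of Corollary \ref{hw}}

The moment bound follows from Theorem \ref{main} with $\Phi=|\cdot|^q$, the triangle inequality and \eqref{latala}.

If $p_i=1/2$, then $\varepsilon=2(\xi-p)$. Apply the theorem to $P(x)=4(x-p)^\top A(x-p)$, for which $P(\xi)=Z+\tr A$ and $T_1=0$. We get
$$Z-\E Z\cx8\pi^2\,G_1^\top AG_2.$$
Let $\alpha_j$ be the eigenvalues of $\hat A$. For $t\geq0$ with $t\|\hat A\|_\op<1$,
$$\log\E e^{tG_1^\top AG_2}=-\frac12\sum_j\log(1-t^2\alpha_j^2)\leq\frac{t^2\|\hat A\|_\hs^2}{2(1-t\|\hat A\|_\op)}.$$
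The usual Chernoff argument gives \eqref{eq:hw}. \qed

\subsection{Proof of Corollary \ref{balancing}}

Adding a zero vector if necessary, assume that $n$ is even. Take $p_i=1/2$ and $K$ as in \eqref{covariates}. Theorem \ref{main}, applied to $x\mapsto P(2V(x-p))$, gives the claim with $2\pi VG_j$ in place of $9g_j$. By \eqref{Cbounds}, the covariance of $2\pi VG_j$ is at most $8\pi^2I\preceq81I$. We can thus bring each of these vectors to the law of $9g_j$ by adding independent centred Gaussian vectors. The dominating sum is affine in each of them, so Jensen's inequality concludes the proof. \qed

\subsection{Proof of Corollary \ref{power}}

Let $\tau=\sum_i\tau_i$, $\rho^2=\sum_i|\tau_i|^2$ and
$$\Delta=\sqrt x\,\|\Gamma\|_\hs+x\|\Gamma\|_\op+x\rho^2.$$
Note that $x\geq1$. Below, $c'$ is an absolute constant that may change from line to line. Theorem \ref{main} in degree 1 gives $\varepsilon\cx2\pi G$. Hence $\Sigma=\E\varepsilon\varepsilon^\top\preceq4\pi^2C$, and for every $\theta\in\R^n$,
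\begin{equation}\label{linear}
\P\big(\langle\theta,\varepsilon\rangle>2\pi\sqrt{2x\,\theta^\top C\theta}\big)\leq e^{-x}.
\end{equation}

Put $u_0=\E|M\varepsilon|^2$. We have $U(\varepsilon)=|\tau+M\varepsilon|^2$. By \eqref{linear}, and by \eqref{eq:hw} with $A=-M^\top M$, with probability at least $1-2e^{-x}$,
$$U(\varepsilon)\geq|\tau|^2-c'|\tau|\sqrt{x\|\Gamma\|_\op}+u_0-c'\Delta\geq u_0+\tfrac12|\tau|^2-c'\Delta.$$

Let $R$ be the matrix with columns $\varepsilon_i\tau_i$, so that $U(\varepsilon')=|(M+R)\varepsilon'|^2$ and $\|R\|_\hs=\rho$. For $A=(M+R)^\top(M+R)$, the nonzero eigenvalues of $\hat A$ are those of
$$(M+R)C(M+R)^\top\preceq2\Gamma+4RR^\top.$$
By \eqref{eq:hw} applied to $\varepsilon'$, the critical value is at most $\E[U(\varepsilon')\mid\varepsilon]+c'\Delta$. Moreover,
$$\E[U(\varepsilon')\mid\varepsilon]=u_0+2\sum_i\varepsilon_i\langle\tau_i,M\Sigma e_i\rangle+\tr(R\Sigma R^\top).$$
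The trace is at most $8\pi^2\rho^2$. Since $\Sigma_{ii}=1$, we have $|M\Sigma e_i|\leq\|M\Sigma^{1/2}\|_\op\leq2\pi\|\Gamma\|_\op^{1/2}$. By \eqref{linear} and \eqref{Cbounds}, the middle term is at most $c'\rho\sqrt{x\|\Gamma\|_\op}\leq c'\Delta$ with probability at least $1-e^{-x}$.

Outside an event of probability at most $3e^{-x}\leq\beta$, the critical value is thus at most $u_0+c'\Delta$, and the lower bound on $U(\varepsilon)$ holds. The test then rejects if $|\tau|^2>c\Delta$ with $c$ large enough. \qed

\section{Complements}

\subsection{The stopping time coupling}\label{sec:stop}

In \cite[Section 3.1]{HRB}, independent signs $\varepsilon_1',\varepsilon_2',\dots$ are used until one value has appeared $n/2$ times, and all remaining signs receive the other value. Unless the indices are then relabelled at random, the result is not uniform. For $n=4$, the vector $(1,1,-1,-1)$ has probability $1/4$ instead of $1/6$. The law obtained is the truncated binomial design of Blackwell and Hodges \cite{BlH}. Theorem 1 of \cite{HRB}, which concerns uniform sampling, is nevertheless true, for instance by \eqref{eq:hw}.

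For the coupled signs, no bound of order $\sigma$ holds, with or without centring. Let $\delta=\lfloor\sqrt n\rfloor$, let $a_{ij}=1$ for distinct $i,j>n-\delta$, and let $a_{ij}=0$ otherwise. Then $\sigma\sim\sqrt n$. Put $N_n=\sum_{i\leq n-\delta}\varepsilon_i'$. If $|N_n|\geq\delta$, the last $\delta$ signs are all equal. Otherwise none of the first $n-\delta$ signs has been changed, and the last $\delta$ signs sum to $-N_n$. Hence
$$Z=\min(|N_n|,\delta)^2-\delta.$$
So $Z/n$ converges in law to $\min(g^2,1)$, where $g$ is standard normal, and $Z$ fluctuates at scale $\sqrt n\,\sigma$.

\subsection{The Gram--Schmidt walk}\label{sec:gsw}

Consider the walk of \cite{BDGL}, started at $0$, with the largest alive index as pivot. When the update direction is not unique, take the one of least norm. Let $n=4m$ and split the indices into consecutive blocks $J_1,\dots,J_4$ of size $m$. Define two orthogonal vectors, constant on blocks, by
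$$u=(\tfrac12,\tfrac12,1,0),\qquad u'=(\tfrac12,-\tfrac12,0,1).$$
Let $\Pi$ be the orthogonal projection onto $\{u,u'\}^\perp$, and let $v_i=\Pi e_i$.

The first step of the walk is $\pm u'$ and the second is $\pm u$, with independent fair signs. After these steps one of the blocks $J_1,J_2$ is at zero, each with probability $1/2$, and all other coordinates are frozen. Hence $W=\Pi\zeta$, where $\zeta$ has entries $\pm1$ on that block and vanishes elsewhere. If $\bar\zeta$ is the mean of $\zeta$ on the block, then $W=\zeta-\bar\zeta(u\pm u')/3$, with the plus sign for $J_1$. Thus $|W_i|\geq2/3$ on that block, and $W_i=0$ on the other one of $J_1,J_2$.

The quadratic form $\sum_{i\in J_1}W_i^2-\sum_{i\in J_2}W_i^2$ is therefore at least $4m/9$ with probability $1/2$, and at most $-4m/9$ with probability $1/2$. Its matrix has Hilbert--Schmidt norm $\sqrt{2m}$, so the Hanson--Wright inequality fails. This example concerns the original walk, and we make no claim about the regularized design of \cite{HSSZ}.

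\subsection{Simulation}

We have
$$(1-t)e^{t/2}=1-\sum_{m\geq1}\frac{2m-1}{2^m\,m!}\,t^m.$$
By the Schur product theorem, the matrix with entries $(1-K_{ij})e^{K_{ij}/2}$ has at most one positive eigenvalue. It also has zero diagonal. Up to positive diagonal scalings, its principal submatrices are the Hessians of the nonzero derivatives of order $k-2$ of the generating polynomial of \eqref{design}. Since all subsets of size $k$ have positive probability, this polynomial is strongly log-concave \cite{BH}. Consider the Markov chain that removes a uniformly chosen element of $S$ and then adds an element with probability proportional to \eqref{design}. By \cite{ALOV}, its spectral gap is at least $1/k$, so the scheme can be simulated once the weights $\lambda_i$ are known. We do not study the cost of computing them from the convex problem of Section \ref{sec:coupling}.

\end{document}
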